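# A Short Proof of Universal Consistency for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The universal consistency theorems of Lugosi and Zeger for neural network and series estimators are given a short, self-contained proof. Symmetrization is applied to a product instead of a sum, after which Markov's inequality, rounding, and counting suffice. No covering or packing bound, VC dimension, contraction principle, or concentration theorem is invoked. The exponent $2p$ in the original growth conditions is lowered to $p$, and the extra condition for almost sure convergence is removed.**

***Index Terms*— Consistency, empirical risk minimization, neural networks, regression estimation, series methods, symmetrization.**

## I. Introduction

Fix $1\le p<\infty$, and let $Z=(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with $\mathbf E|Y|^p<\infty$. Write $\mu$ for the law of $X$, and let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z$. The *error* and the *empirical error* of a function $f:\mathbb R^d\to\mathbb R$ are

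$$J_p(f)=\big(\mathbf E|f(X)-Y|^p\big)^{1/p},\qquad J_{p,n}(f)=\Big(\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^p\Big)^{1/p}.$$

Let $J_p^*$ be the infimum of $J_p$ over all measurable functions. An estimator $m_n$ is a function chosen on the basis of $D_n=(Z_1,\dots,Z_n)$. In $J_p(m_n)$ the expectation is over $Z$ alone.

*Definition 1:* The sequence $\{m_n\}$ is *universally consistent* if $J_p(m_n)\to J_p^*$ almost surely (a.s.) for every law of $(X,Y)$ with $\mathbf E|Y|^p<\infty$.

Lugosi and Zeger [17, Theorems 2 and 3] proved that this property is obtained by minimizing the empirical error over slowly growing classes of series expansions or of neural networks. We prove both theorems, under weaker hypotheses, in Sections VI and VII. Section II describes the estimators and earlier proofs. Sections III and IV contain the whole probabilistic argument, and Section V contains two elementary counts. Only standard facts of measure theory and analysis are used without proof.

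## II. Empirical Risk Minimization

As in Grenander's method of sieves [9], we are given classes $\mathcal F_1,\mathcal F_2,\dots$. Throughout, $m_n$ is any member of $\mathcal F_n$ with

$$J_{p,n}(m_n)\le\inf_{f\in\mathcal F_n}J_{p,n}(f)+\eta_n,$$

where the constants $\eta_n\ge0$ tend to zero. Exact minimization is the case $\eta_n=0$. Since $J_p(m_n)\ge J_p^*$, consistency follows from the two inequalities

$$\limsup_{n\to\infty}J_p(m_n)\le\limsup_{n\to\infty}J_{p,n}(m_n)\le J_p^*\quad\text{a.s.}\tag{1}$$

The difficulty lies in the first. Lugosi and Zeger reduce the problem to bounded $Y$ and apply Pollard's uniform deviation inequality [19]. They then bound covering numbers by Haussler's packing theorem [11] and several lemmas on VC dimension and on sums and products of classes. Györfi, Kohler, Krzyżak, and Walk [10] follow this plan for $p=2$.

The shortest alternative known to us uses Rademacher averages, as in Koltchinskii and Panchenko [14] and Bartlett and Mendelson [4]. It rests on the contraction principle [15] and the bounded differences inequality [18]. Li, Gu, and Ding [16] use Rademacher averages for $p=1$ and Lipschitz sigmoids. Remark 1 compares these routes with ours.

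Our argument borrows several ideas. The second sample and the exchange of observations go back to Vapnik and Chervonenkis [20], and Catoni [5] integrates out such a sample inside an exponential moment. Products of factors with mean one, together with quadratic lower bounds for $\log(1+u)$, are the basic tools of the betting approach to deviation bounds (Waudby-Smith and Ramdas [22], Jang, Jun, Kuzborskij, and Orabona [13]). Closest to our Lemma 2 is the work of Wang and Mao [21], who use the same randomly signed factors on a double sample to bound expected generalization errors by mutual information. Finally, it is well known that allowing a small relative error improves the dependence on the range of the loss (Haussler [11], Bartlett and Lugosi [3]). This accounts for our better exponent.

What we add is the uniform product inequality of Lemma 2, which we have not seen stated, and the observation that after rounding it replaces all the empirical process theory in [17].

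We use one convention. Functions are Borel, and each class is parametrized, in a jointly Borel way, by a Borel subset of a Euclidean space. This holds for all classes constructed below, and makes the suprema measurable on the completed probability space [19, Appendix C].

## III. Approximation Error

With $\|\cdot\|_\infty$ denoting the supremum over $\mathbb R^d$, Minkowski's inequality gives

$$|J_p(f)-J_p(g)|\le\|f-g\|_{L_p(\mu)}\le\|f-g\|_\infty,\qquad |J_{p,n}(f)-J_{p,n}(g)|\le\|f-g\|_\infty.\tag{2}$$

The second half of (1) needs only denseness.

*Lemma 1:* Suppose that each function in some dense subset of $L_p(\mu)$ belongs to $\mathcal F_n$ for all large $n$. Then $\limsup_n J_{p,n}(m_n)\le J_p^*$ a.s.

*Proof:* Every function of finite error lies in $L_p(\mu)$. By (2), the dense subset therefore contains $f_1,f_2,\dots$ with $J_p(f_r)\to J_p^*$. For each $r$, the strong law of large numbers gives
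$$\limsup_nJ_{p,n}(m_n)\le\lim_nJ_{p,n}(f_r)=J_p(f_r)\quad\text{a.s.}$$
Let $r\to\infty$. ■

## IV. Estimation Error

For a class $\mathcal H$ of real functions, let $s(\mathcal H,r)$ be the largest number of distinct vectors $(h(z_1),\dots,h(z_r))$, $h\in\mathcal H$, over all choices of $r$ points in their domain.

*Lemma 2:* If the functions in $\mathcal H$ map $\mathbb R^d\times\mathbb R$ into $[0,1]$, then

$$\mathbf E\sup_{h\in\mathcal H}\prod_{i=1}^n\big(1+\mathbf Eh(Z)-h(Z_i)\big)\le s(\mathcal H,2n).$$

*Proof:* Take further copies $Z_1',\dots,Z_n'$ of $Z$ and fair signs $\xi_1,\dots,\xi_n$, independent of each other and of $D_n$. Given $D_n$, the variables $1+h(Z_i')-h(Z_i)$ are independent, so the product in the lemma is the conditional expectation of their product. The left side is thus at most

$$\mathbf E\sup_{h}\prod_{i=1}^n\big(1+h(Z_i')-h(Z_i)\big)=\mathbf E\sup_{h}\prod_{i=1}^n\Big(1+\xi_i\big(h(Z_i')-h(Z_i)\big)\Big).$$

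The equality holds because exchanging $Z_i$ and $Z_i'$ preserves the joint law. Now fix the $2n$ points. The last supremum is over at most $s(\mathcal H,2n)$ products. Each is nonnegative and has mean exactly one over the signs. Bound the supremum by their sum. ■

This yields the first half of (1), whether or not $Y$ is bounded.

*Theorem 1:* Let $\mathcal G_n$ be a class of functions bounded in absolute value by $B_n$, where $B_n\to\infty$. Suppose that for every $f\in\mathcal F_n$ there is $g\in\mathcal G_n$ with $\|f-g\|_\infty\le\delta_n$, where $\delta_n\to0$. If

$$\frac{B_n^p\log\big(n\,s(\mathcal G_n,2n)\big)}{n}\to0,\tag{3}$$

then with probability one, every sequence $f_n\in\mathcal F_n$ satisfies

$$\limsup_nJ_p(f_n)\le\limsup_nJ_{p,n}(f_n).$$

*Proof:* By (2), it suffices to treat sequences from $\mathcal G_n$. Suppressing the index $n$, put

$$M=(2B_n)^p,\qquad N=s(\mathcal G_n,2n),\qquad \epsilon=\sqrt{M\log(n^2N)/n}.$$

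By (3), $\epsilon\to0$, so we may assume $0<\epsilon\le1/2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\log(1+a-b)\ge a-b-(a-b)^2\ge(1-\epsilon)a-(1+\epsilon)b\qquad\text{for }a,b\in[0,\epsilon].\tag{4}$$

Let $\ell_g(x,y)=\min\{|g(x)-y|^p,M\}$ and $\mathcal H=\{\epsilon\ell_g/M:g\in\mathcal G_n\}$. These functions take values in $[0,\epsilon]$, and $s(\mathcal H,2n)\le N$. By Markov's inequality, the supremum in Lemma 2 exceeds $n^2N$ with probability at most $n^{-2}$. By the Borel–Cantelli lemma, a.s. this happens only finitely often. For all other $n$ and all $g\in\mathcal G_n$, taking logarithms and using (4) gives

$$(1-\epsilon)\mathbf E\ell_g(Z)-\frac{1+\epsilon}{n}\sum_{i=1}^n\ell_g(Z_i)\le\frac{M\log(n^2N)}{n\epsilon}=\epsilon.$$

The sample mean of $\ell_g$ is at most $J_{p,n}(g)^p$. Also, $|g|\le B_n$ implies

$$|g(x)-y|\le\ell_g(x,y)^{1/p}+(|y|-B_n)_+.\tag{5}$$

Hence, by Minkowski's inequality,

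$$J_p(g)\le\left(\frac{(1+\epsilon)J_{p,n}(g)^p+\epsilon}{1-\epsilon}\right)^{1/p}+\big(\mathbf E(|Y|-B_n)_+^p\big)^{1/p}.$$

The last term tends to zero by dominated convergence, and $\epsilon\to0$. ■

## V. Lattice Points and Sign Patterns

In both applications $\mathcal G_n$ is obtained from $\mathcal F_n$ by rounding. This is a familiar device; see Barron [2] for parameters, and Alon, Ben-David, Cesa-Bianchi, and Haussler [1] for function values. Each application then needs one classical count.

*Lemma 3:* For $\rho>0$, at most $(e(2\rho+1))^k$ vectors $z\in\mathbb Z^k$ satisfy $\sum_j|z_j|\le k\rho$.

*Proof:* The unit cubes centered at these vectors do not overlap. They lie in the $l_1$ ball of radius $k(\rho+1/2)$, whose volume is $(k(2\rho+1))^k/k!$. Use $k!\ge(k/e)^k$. ■

The next proof is Schläfli's recursion (see Cover [6]). A sign is one of $-,0,+$.

*Lemma 4:* The vector of signs of $r$ affine functions on $\mathbb R^q$ takes at most $(2r+1)^q$ values.

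*Proof:* This is clear if $r=0$ or $q=0$. By induction on $r$, the signs of the first $r-1$ functions partition $\mathbb R^q$ into at most $(2r-1)^q$ convex cells. If the last function is constant, we are done. Otherwise its zero set is a hyperplane, which meets at most $(2r-1)^{q-1}$ cells, again by induction. Only these cells are subdivided, each into at most three parts. The total is at most $(2r-1)^q+2(2r-1)^{q-1}\le(2r+1)^q$. ■

## VI. Series Methods

For the estimator below, Lugosi and Zeger [17, Theorem 2] obtain convergence in probability when $k_n\beta_n^{2p}\log(\beta_n)/n\to0$. For almost sure convergence they also require $\beta_n^{2p}=o(n^{1-\delta})$ for some $\delta>0$. Both assertions are contained in the following.

*Theorem 2:* Let $\psi_1,\psi_2,\dots$ be uniformly bounded functions whose linear span is dense in $L_p(\mu)$ for every probability measure $\mu$. Let

$$\mathcal F_n=\Big\{\sum_{j=1}^{k_n}a_j\psi_j:\ \sum_{j=1}^{k_n}|a_j|\le\beta_n\Big\}.$$

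If

$$k_n\to\infty,\qquad\beta_n\to\infty,\qquad\frac{k_n\beta_n^p\log\beta_n}{n}\to0,$$

then $\{m_n\}$ is universally consistent.

Here and in the next section we use the fact that, for $t_n\ge1$,

$$\frac{t_n\log t_n}{n}\to0\quad\text{implies}\quad\frac{t_n\log n}{n}\to0.\tag{6}$$

Indeed, the cases $t\le\sqrt n$ and $t>\sqrt n$ together give $t\log n\le\sqrt n\log n+2t\log t$.

*Proof of Theorem 2:* Each finite linear combination of the $\psi_j$ lies in $\mathcal F_n$ for large $n$, so Lemma 1 applies.

Let $|\psi_j|\le C$ for all $j$. Form $\mathcal G_n$ by rounding each $a_j$ toward zero to a multiple of $1/(k_n\beta_n)$. We may take $B_n=C\beta_n$ and $\delta_n=C/\beta_n$ in Theorem 1. Lemma 3 with $\rho=\beta_n^2$ gives $\log|\mathcal G_n|=O(k_n\log\beta_n)$, and (6) with $t_n=\beta_n^p$ gives $\beta_n^p\log(n)/n\to0$. Thus (3) holds, and (1) follows. ■

## VII. Neural Networks

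Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. It need not be continuous. A *network with $k$ neurons* is a function

$$f(x)=c_0+\sum_{i=1}^kc_i\,\sigma(a_i^Tx+b_i),\qquad a_i\in\mathbb R^d,\quad b_i,c_i\in\mathbb R.$$

Consistency of such estimators was shown by White [23] for bounded variables and by Faragó and Lugosi [8] for classification. The general result [17, Theorem 3] gives convergence in probability when $k_n\beta_n^{2p}\log(k_n\beta_n)/n\to0$, and almost sure convergence when also $\beta_n^{2p}=o(n^{1-\delta})$ for some $\delta>0$. Again we obtain both under a single weaker condition.

*Theorem 3:* Let $\mathcal F_n$ consist of the networks with $k_n$ neurons and $\sum_{i=1}^{k_n}|c_i|\le\beta_n$. If

$$k_n\to\infty,\qquad\beta_n\to\infty,\qquad\frac{k_n\beta_n^p\log(k_n\beta_n)}{n}\to0,\tag{7}$$

then $\{m_n\}$ is universally consistent. The same holds if $|c_0|$ is included in the constrained sum.

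The denseness property we need is due to Hornik [12]. We include the duality proof, which is his and Cybenko's [7].

*Lemma 5:* Networks are dense in $L_p(\mu)$ for every probability measure $\mu$.

*Proof:* Networks form a linear space. If it is not dense, the Hahn–Banach theorem gives a nonzero $\varphi\in L_{p'}(\mu)\subset L_1(\mu)$, where $1/p+1/p'=1$, such that $\int\sigma(a^Tx+b)\varphi\,d\mu=0$ for all $a,b$. As $\lambda\to\infty$,

$$\sigma\big(\lambda^2(a^Tx-t)-\lambda\big)\to I_{\{a^Tx>t\}}$$

boundedly and for every $x$. So the image of the finite signed measure $\varphi\,d\mu$ under $x\mapsto a^Tx$ vanishes on every interval $(t,\infty)$, and is therefore zero. Hence $\int e^{ia^Tx}\varphi\,d\mu=0$ for all $a$. Uniqueness of Fourier transforms forces $\varphi=0$ almost everywhere, a contradiction. ■

*Proof of Theorem 3:* Under either constraint, each network lies in $\mathcal F_n$ for large $n$. Lemmas 1 and 5 give the second half of (1).

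The constant term $c_0$ of $m_n$ satisfies $|m_n-c_0|\le\beta_n$, so Minkowski's inequality gives

$$|c_0|\le\beta_n+J_{p,n}(m_n)+J_{p,n}(0).$$

The last two terms are a.s. bounded in $n$. Thus a.s., for large $n$, $m_n$ lies in the class $\mathcal F_n'$ of networks with $k_n$ neurons and $\sum_{i=0}^{k_n}|c_i|\le3\beta_n$. It remains to check that Theorem 1 applies to $\mathcal F_n'$. By (7), and (6) with $t_n=k_n\beta_n^p$,

$$\frac{k_n\beta_n^p\log n}{n}\to0.\tag{8}$$

Form $\mathcal G_n$ from $\mathcal F_n'$ by rounding each $c_i$ toward zero to a multiple of $1/n$, and replacing $\sigma$ with $\sigma_n=\lfloor n\sigma\rfloor/n$. The $a_i$ and $b_i$ are unchanged. We may take

$$B_n=3\beta_n,\qquad\delta_n=\frac{k_n+1+3\beta_n}{n}\to0.$$

The step function $\sigma_n$ has at most $n$ jump points $u_l$. Its values at $a^Tx_1+b,\dots,a^Tx_{2n}+b$ are determined by the signs of the numbers $a^Tx_j+b-u_l$. For fixed $x_1,\dots,x_{2n}$, these are at most $2n^2$ affine functions of $(a,b)\in\mathbb R^{d+1}$. By Lemma 4, a rounded neuron therefore has at most $(4n^2+1)^{d+1}$ value vectors on these points. Each rounded coefficient has at most $6n\beta_n+1$ values. Hence

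$$s(\mathcal G_n,2n)\le(6n\beta_n+1)^{k_n+1}(4n^2+1)^{k_n(d+1)}.$$

Since $\beta_n\le n$ eventually, the logarithm of this bound is $O(k_n\log n)$. So (8) implies (3), and Theorem 1 gives the first half of (1). ■

## VIII. Concluding Remarks

*Remark 1 (Comparison of Proofs):* The table lists what each route to the network theorem needs besides denseness.

| Step | Proof in [17] | Rademacher averages | This paper |
|---|---|---|---|
| Unbounded $Y$ | reduction to bounded $Y$ | truncation | inequality (5) |
| Deviation bound | Pollard's inequality (symmetrization, covers, Hoeffding's inequality) | symmetrization, bounded differences, sub-Gaussian maximal inequality | symmetrization (Lemma 2), Markov's inequality, (4) |
| From functions to losses | Lipschitz bound on covers | contraction principle | equal values give equal losses |
| From neurons to networks | covers of sums and products | passage to convex hulls | rounding, multiplying counts |
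| One neuron | packing theorem, Sauer's lemma, two lemmas on VC dimension | reduction to half-spaces, counting half-spaces | rounding, Lemma 4 |

Rademacher averages keep one advantage: their bound does not grow with the number of neurons, so it also covers very wide networks that neither [17] nor Theorem 3 treats. With the global Lipschitz constant of the loss, however, that bound requires $\beta_n^{2p}=o(n)$, which (7) does not.

*Remark 2 (Sharpness of the Exponent):* The exponent $p$ in (7) cannot be lowered. Let $X$ be uniform on $[0,1]$, $Y=0$, and $\sigma(t)=I_{\{t>0\}}$. Take $\beta_n=n^{1/p}$ and $k_n=\lceil\log(n+1)\rceil$, so that $k_n\beta_n^\gamma\log(k_n\beta_n)/n\to0$ for every $\gamma<p$. The network

$$m_n(x)=\beta_n\,\sigma\big(x-\max_{i\le n}X_i\big)$$

has empirical error zero. But $J_p(m_n)^p=n(1-\max_{i\le n}X_i)$ exceeds $1$ with probability $(1-1/n)^n\to1/e$, whereas $J_p^*=0$.

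*Remark 3 (Reduction to Bounded Responses):* We did not use [17, Theorem 1], but it too has a brief proof. Put $\Delta_n=\sup_{f\in\mathcal F_n}|J_p(f)-J_{p,n}(f)|$. The theorem states that if $\Delta_n\to0$ a.s. whenever $Y$ is bounded, then $J_p(m_n)-\inf_{\mathcal F_n}J_p\to0$ a.s. whenever $\mathbf E|Y|^p<\infty$.

Clipping the responses to $[-L,L]$ changes every $J_p(f)$ by at most $\tau_L=(\mathbf E(|Y|-L)_+^p)^{1/p}$. It changes every $J_{p,n}(f)$ by at most the sample version of $\tau_L$, which converges a.s. to $\tau_L$. Hence $\limsup_n\Delta_n\le2\tau_L$ a.s. Let $L\to\infty$ through the integers, and use $J_p(m_n)-\inf_{\mathcal F_n}J_p\le2\Delta_n+\eta_n$.
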